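# Comparing many clusterings – how many can be almost maximally separated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variation of information (VI) between two clusterings of $n$ points is at most $\log n$, and no more than $\sqrt n+1$ clusterings can attain this bound pairwise. This paper studies $M(n,\varepsilon)$, the largest number of clusterings whose pairwise distances are all at least $\log n-\varepsilon$. We prove that there are absolute constants $c,C,\varepsilon_0>0$ such that, for large $n$ and $(\log\log n)^2/\log n\le\varepsilon\le\varepsilon_0$,

$$\frac{c}{\log\log n}\cdot\frac{\varepsilon^2n}{\log n}\;\le\;\log M(n,\varepsilon)\;\le\;C(\log\log n)^2\cdot\frac{\varepsilon^2n}{\log n}.$$

Thus, for the closest pair in a family, the bound $\log n$ can be lowered by a constant only when the family has about $2^{n/\log n}$ members, and from about that size on it can be. Two other criteria are shown to behave differently. In particular, for every fixed $\varepsilon>0$ and infinitely many orders $K$, there are $2^{\Omega(K^2)}$ Latin squares of which any two display at least $(1-\varepsilon)K^2$ ordered pairs of symbols.

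*Key words:* Clustering; Comparing partitions; Latin squares; Packing numbers; Variation of information

## 1 Introduction

A clustering algorithm that is restarted many times produces a whole family of partitions of one data set. One of Meilă's motivations for the variation of information [12] was to analyze such families, for instance by selecting a subfamily that is as diverse as possible. This paper asks how diverse a large family can be.

For two clusterings the answer is given in [12, Properties 3 and 4]. Their distance is at most $\log n$, and the rows and columns of a square grid attain this value. In a large family one expects some two members to be closer. We determine, up to factors of $\log\log n$ in the exponent, the size at which this starts to happen.

The threshold is not visible in the obvious examples. Exact equality allows only $\sqrt n+1$ members, and random labelings with $\sqrt n$ labels miss the bound by a constant. We construct $2^{n/(\log n)^{1+o(1)}}$ clusterings that miss it pairwise by $o(1)$. We also prove that, for a small fixed tolerance, no family can be substantially larger.

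Section 2 reviews earlier work and section 3 sets up the problem. Section 4 contains the main results, and section 5 examines the same question for two other criteria. Section 6 concludes. The proofs are collected at the end.

## 2 Related work

Let $\mathcal C=\{C_1,\dots,C_K\}$ and $\mathcal C'=\{C'_1,\dots,C'_{K'}\}$ be clusterings of a set $D$ of $n$ points. The cluster sizes are $n_k$ and $n'_{k'}$. The intersections $C_k\cap C'_{k'}$ are called *cells*, and their sizes $n_{kk'}$ form the contingency table.

### 2.1 Exactly orthogonal clusterings

Three or more clusterings whose contingency tables consist of ones form a *net*, or equivalently a set of mutually orthogonal Latin squares. A net has at most $\sqrt n+1$ members, with equality possible when $\sqrt n$ is a prime power [2]. Entropy bounds for exactly pairwise independent variables are studied in [7].

Our construction starts from the product of Latin squares [11], which was developed further in [16]. The small squares in a product can be chosen independently of each other. Boyadzhiyska, Das and Szabó [4] use this to obtain exponentially many orthogonal mates of one square. Those mates need not be nearly orthogonal to each other, which is what we require.

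### 2.2 Approximately orthogonal clusterings

Dinitz and Stinson [6] study the total number of ordered pairs of symbols displayed by a set of Latin squares. Almost independent sample spaces [1] supply very many nearly independent variables, but use many more points than there are pairs of values. Here the two numbers must agree up to a factor close to 1.

We know of no earlier study of $M(n,\varepsilon)$. Standard arguments give Property 1 below, which for small $\varepsilon>0$ leaves room for anything from $\sqrt n$ to $2^{\Theta(n)}$.

Our upper bound borrows three general ideas. One is conditioning until correlations become small [10,14]. Another is describing a set through a small fingerprint [9]. The last is the pigeonhole argument behind the Singleton bound [15].

## 3 The deficit of a pair of clusterings

Logarithms are in base 2, and $L=\log\log n$. The letters $c,C$ denote positive absolute constants. Entropy $H$ and mutual information $I$ refer to the cluster labels of a uniformly random point. The variation of information is $VI=H(\mathcal C,\mathcal C')-I(\mathcal C,\mathcal C')$.

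The *residual*

$$R(\mathcal C,\mathcal C')=\log n-H(\mathcal C,\mathcal C')=\frac1n\sum_{k,k'}n_{kk'}\log n_{kk'}$$

is the uncertainty left about a point once both of its labels are known. The *deficit* is $\Delta=\log n-VI$. It satisfies

$$\Delta\;=\;I(\mathcal C,\mathcal C')+R\;=\;H(\mathcal C)+H(\mathcal C')-\log n+2R. \tag{1}$$

So a small deficit means that the two labels are nearly independent and nearly identify the point. If both clusterings have at most $K$ clusters, then

$$\Delta\le\log(K^2/n)+2R. \tag{2}$$

A family of clusterings is *$\varepsilon$-diverse* if any two of its members have deficit at most $\varepsilon$. The largest size of such a family is $M(n,\varepsilon)$. The numbers and sizes of the clusters are unrestricted.

## 4 Properties of diverse families

### 4.1 The two ends of the scale

The following facts are classical or routine. We record them for comparison.

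**Property 1** *For $n\ge2$ we have $M(n,0)\le\sqrt n+1$ and $\log M(n,\varepsilon)\le(\varepsilon+2)n$. For large $n$ we have $\log M(n,7)\ge n/3$.*

### 4.2 A large diverse family

**Property 2 Construction.** *If $n$ is large and $L^2/\log n\le\varepsilon\le1$, then*

$$\log M(n,\varepsilon)\;\ge\;\frac{c\,\varepsilon^2n}{L\log n}.$$

The basic step is as follows. Replace each point $u=(u_1,u_2)$ of a finite plane $\mathbb F^2$ by a copy of a smaller data set, with its own labeling $f_u$. Assign a slope $s(j)\in\mathbb F$ to each label $j$, and give point $v$ of copy $u$ the label

$$\bigl(f_u(v),\;u_2+s(f_u(v))\,u_1\bigr). \tag{3}$$

This label names a line through $u$. Two labels with different slopes therefore locate $u$, after which the small labelings locate $v$. In an ordinary product each clustering has a single slope, and the slopes soon run out. In (3) the slope varies from point to point, so two clusterings need only have different slopes at most points.

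### 4.3 The limit on diversity

Describing a constant fraction of an arbitrary set of $\sqrt n$ points takes on the order of $\sqrt n\log n$ bits. The clusters of a diverse family are much more constrained.

**Property 3 A shared cluster.** *There is an absolute constant $\varepsilon_0>0$ for which the following holds. Let $n$ be large and $1/\log n\le\varepsilon\le\varepsilon_0$. Let $\mathcal F$ be an $\varepsilon$-diverse family with at least $n$ members, and let $W\subseteq D$ have at most $n/10$ points. Then there is a set $U\subseteq D\setminus W$ with $|U|\le\sqrt n$ such that at least a fraction*

$$2^{-C\varepsilon L^2\sqrt n}$$

*of the members of $\mathcal F$ have a cluster with at least $c\sqrt n$ points in $U$.*

A cell with $\Theta(\sqrt n)$ points adds $\Theta(\log n/\sqrt n)$ to the residual. Two members can therefore share only $O(\varepsilon\sqrt n/\log n)$ clusters in this sense. Applying Property 3 that many times gives the upper bound.

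**Property 4 Upper bound.** *If $n$ is large and $1/\log n\le\varepsilon\le\varepsilon_0$, then*

$$\log M(n,\varepsilon)\;\le\;\frac{C\,\varepsilon^2L^2n}{\log n}.$$

For each fixed $\varepsilon\in(0,\varepsilon_0]$, Properties 2 and 4 give

$$\log M(n,\varepsilon)=\frac{n}{(\log n)^{1+o(1)}}.$$

Together with Property 1, they show that exponential growth begins at a critical deficit between $\varepsilon_0$ and 7 bits.

## 5 Comparing VI with other criteria – counting pairs and counting cells

Let $n=K^2$, and call a clustering *balanced* if it has $K$ clusters of size $K$. Other criteria also measure how far a contingency table is from the table of ones. The Mirkin metric and the Rand index do so through $\sum n_{kk'}^2$, whose least possible value is $n$. Johnson's argument [8] shows that a tolerance then gains almost nothing.

**Property 5 Counting pairs.** *Let $K\ge7$. A family of balanced clusterings with $\sum n_{kk'}^2\le 3n/2$ for every two members has at most $4K$ members.*

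One can instead count the nonempty cells. A Latin square of order $K$ defines a balanced clustering of its $K^2$ positions by symbol. The nonempty cells of two squares correspond to the ordered pairs of symbols that they display.

**Property 6 Counting cells.** *Fix $0<\varepsilon\le1/3$. For infinitely many $K$ there are at least $2^{c\varepsilon^3n}$ Latin squares of order $K$ of which any two have at least $(1-\varepsilon)n$ nonempty cells. For every $K\ge2$, a family of balanced clusterings with this property has at most $2^n$ members.*

At a small fixed tolerance, then, counting pairs allows $O(\sqrt n)$ clusterings, while counting cells allows $2^{\Theta(n)}$ for suitable $n$. The variation of information lies strictly between the two.

## 6 Concluding remarks

We have located the family size at which the bound $VI\le\log n$ becomes improvable by a constant. The results are asymptotic. The constants were not optimized, and the $\varepsilon_0$ given by the proof is very small.

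Three questions remain open: the factor $L^3$ between Properties 2 and 4, the growth of $M(n,\varepsilon)$ for $\varepsilon$ far below $1/\log n$, and the value of the critical deficit.

## Proofs

We use two standard facts [5]. A multinomial coefficient is at most $2^{nH}$, where $H$ is the entropy of its proportions. By Pinsker's inequality, the $\ell_1$ distance between a joint distribution and the product of its marginals is at most $\sqrt{2I}$.

### Proof of Property 1

If $\Delta=0$, then by (1) every $n_{kk'}$ equals 1, so $KK'=n$. In a family with at least three members, all clusters therefore have size $\sqrt n$. The clusters through a given point are otherwise disjoint, which gives $M(\sqrt n-1)\le n-1$.

Merging two clusters lowers the entropy by at most 1. Map each member of entropy above $\varepsilon$ to a coarsening with entropy in $(\varepsilon,\varepsilon+1]$, and map the other members to themselves. This map is injective, because a common coarsening has entropy at most $I\le\varepsilon$. There are at most $2^n$ lists of cluster sizes, so at most $2^n2^{(\varepsilon+1)n}$ possible images.

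Finally, label the points independently and uniformly with $K=\lceil\sqrt n\rceil$ labels. For two such labelings, a given table has probability at most $n^n2^{-nR}K^{-2n}\le2^{-nR}$. There are at most $2^{n+K^2}$ tables, so $P(R\ge3)\le2^{-n+o(n)}$. A union bound over the pairs among $\lceil2^{n/3}\rceil$ labelings, together with (2), finishes the proof. ∎

### Proof of Property 2

*Parameters.* Put $a=250$ and choose a prime $q\in[aL/\varepsilon,\,2aL/\varepsilon]$. Let $\ell$ be the least integer with $q^\ell\ge a\log n/\varepsilon$. For large $n$ we have $q^\ell\le\log^3n$. Hence $\ell\log q\le3L$ and $\ell\le q/10$.

The prime number theorem with its classical error term [13] gives a prime in $[x,x+x/\log^2x]$ for all large $x$. So there is a prime $p>q^\ell$ such that $K=pq^\ell$ satisfies $n\le K^2\le(1+\varepsilon/8)n$.

*The random labelings.* A labeling of level $i$ maps $(\mathbb F_q^2)^i$ to $\mathbb F_q^i$.

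- At level 1 it is $u\mapsto\pi(u_2+su_1)$, with a uniform slope $s\in\mathbb F_q$ and a uniform permutation $\pi$ of $\mathbb F_q$.
- At level $i\ge2$, take labelings $f_u$ of level $i-1$, one for each $u\in\mathbb F_q^2$. Apply (3), with $s(j)$ the first coordinate of $j$. Then apply a uniform permutation $\pi$ of $\mathbb F_q^i$.

The final labeling applies (3) over $\mathbb F_p$ to $p^2$ labelings of level $\ell$, with a fixed injection $s:\mathbb F_q^\ell\to\mathbb F_p$. It has $K^2$ points and $K$ labels. All random choices are independent.

*The residual.* Consider two labelings of the form (3) over $\mathbb F$. The two labels determine $u$ if their slopes differ, and otherwise confine $u$ to a line. By the chain rule,

$$R\;\le\;P(\text{equal slopes})\log|\mathbb F|+\operatorname{avg}_uR(f_u,f'_u),$$

where the probability refers to a uniform point. Applying this at every level of two final labelings gives

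$$R\;\le\;\alpha_\ell\log p+(\alpha_0+\dots+\alpha_{\ell-1})\log q. \tag{4}$$

Here $\alpha_0$ is the fraction of level 1 copies in which the two slopes are equal. For $1\le i<\ell$, $\alpha_i$ is the fraction of points whose two level $i$ labels have the same first coordinate. Finally, $\alpha_\ell$ is the fraction of points whose two level $\ell$ labels are equal.

Write $|w|$ for the sum of the entries of a matrix $w$.

**Lemma 7** *Let $f,f'$ be independent labelings of level $i\le\ell$. Let $w$ be a nonnegative matrix indexed by pairs of labels, with row sums at most $1/(10q)$. Then*

$$E\exp\Bigl(\sum_vw(f(v),f'(v))\Bigr)\le e^{10|w|}.$$

**Proof** Let $b$ be an $m\times m$ matrix with entries in $[0,1]$, and let $\pi$ be a uniform permutation. Then

$$E\exp\Bigl(\sum_kb_{k,\pi(k)}\Bigr)\le e^{5|b|/m}. \tag{5}$$

Indeed, use $e^x\le1+(e-1)x$ and expand the product. Any $r$ prescribed values of $\pi$ occur with probability at most $(m-r)!/m!\le(e/m)^r$. So the left side is at most $\prod_k\bigl(1+e(e-1)\sum_lb_{kl}/m\bigr)$, and $e(e-1)<5$.

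We prove the lemma by induction, with $c_i=5(1+5/q)^{i-1}<10$ in place of 10. At level 1, different slopes make the sum equal to $|w|$. Equal slopes make it $q\sum_xw(\pi x,\pi'x)$, and (5) applies.

For $i\ge2$, condition on the outer permutations $\pi,\pi'$. A label $k$ of $f$ then names a line $\Lambda(k)$ of $\mathbb F_q^2$, and a label $k'$ of $f'$ names a line $\Lambda'(k')$. Copy $u$ contributes a sum of the same form for $f_u,f'_u$. Its matrix $w_u$ is the submatrix of $w$ on the labels whose lines contain $u$. By induction and independence, the conditional expectation is at most $\exp(c_{i-1}\sum_u|w_u|)$. Moreover,

$$\sum_u|w_u|=\sum_{k,k'}w(k,k')\,|\Lambda(k)\cap\Lambda'(k')|\le|w|+q\sum_{k,k'}w(k,k')\,\mathbf 1[\Lambda(k)=\Lambda'(k')].$$

Fix $\pi'$. The last term, multiplied by $c_{i-1}$, has the form $\sum_kb_{k,\pi^{-1}(k)}$ with entries in $[0,1]$. Each line that occurs is named by a fraction $q^{-2}$ of the labels, so $|b|/q^i=c_{i-1}|w|/q$. Now (5) gives the bound $e^{c_i|w|}$. ∎

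*The tails.* For $1\le i\le\ell$, the condition defining $\alpha_i$ splits the level $i$ labels into $m$ equal classes, where $m=q$ if $i<\ell$ and $m=q^\ell$ if $i=\ell$. Let $w=m/(10q^{i+1})$ on pairs in the same class and $w=0$ elsewhere. Apply Lemma 7 to the $K^2/q^{2i}$ independent copies. Markov's inequality gives

$$P(\alpha_i\ge t/m)\le\exp\Bigl(-\frac{(t-10)K^2}{10q^{i+1}}\Bigr)\le\exp\Bigl(-\frac{tn}{20q^{i+1}}\Bigr)\qquad(t\ge20).$$

Take $t=20$ for $i<\ell$, and $t=20\varepsilon q^\ell/(a\log n)$ for $i=\ell$. By the choice of $\ell$, each probability is at most $\exp(-\varepsilon n/(aq\log n))$.

The number of level 1 copies with equal slopes is binomial with mean $K^2/q^3$. Therefore $P(\alpha_0\ge20/q)\le\exp(-n/q^3)$. Since $\varepsilon\ge L^2/\log n$, we have $n/q^3\ge\varepsilon n/(4a^2q\log n)$.

Outside an event of probability at most $(\ell+1)\exp\bigl(-\varepsilon^2n/(8a^3L\log n)\bigr)$, inequality (4) now gives

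$$R\le20\varepsilon/a+60L/q\le80\varepsilon/a.$$

Restrict all labelings to the same $n$ points. Cells can only shrink, so the residual becomes at most $90\varepsilon/a$. By (2), $\Delta\le\log(1+\varepsilon/8)+180\varepsilon/a\le\varepsilon$. A union bound over pairs of independent labelings proves Property 2. ∎

### Proof of Property 3

Put $N=\sqrt n$, $T=\lceil\log n\rceil$ and $\eta=20\varepsilon$. Define the constants

$$\beta_1=1/60,\qquad\beta_2=\beta_1^2/1200,\qquad\beta_3=\beta_2^2/1200.$$

We take $\varepsilon_0$ small in terms of these, and then $n$ large.

A *system* is a finite indexed family of subsets $B\subseteq D$, called *blocks*, with positive weights $\nu(B)$. The *degree* of a point is the total weight of the blocks containing it. The *mass* is $\sum_B\nu(B)|B|$. We require three conditions.

*S1* The total weight is at most $3N$, and every block has at most $3N$ points.

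*S2* Every point that lies in a block has degree in $[1/4,1]$.

*S3* If $x\in B$, the blocks containing $x$ and a second point of $B$ have total weight at most $\eta$.

Deleting points from blocks preserves all of this except the lower bound in S2. That bound is restored by deleting every point of degree below $1/4$ from all blocks, which costs mass at most $n/4$.

**Lemma 8** *Give each cluster of each member of $\mathcal F$ the weight $1/|\mathcal F|$. By discarding clusters and deleting points from clusters, one obtains a system of mass at least $0.45n$ whose blocks avoid $W$.*

**Proof** For two members, (1) shows that at most $\varepsilon n$ points lie in cells of size at least 2. Pinsker's inequality gives $\sum|n_{kk'}/n-n_kn'_{k'}/n^2|\le\sqrt{2\varepsilon}$. Hence, for all but $(\varepsilon+2\sqrt{2\varepsilon})n$ points, the product of the two cluster sizes lies in $[n/2,3n/2]$.

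If this holds at a point for all three pairs among three members, then its three cluster sizes lie in $[N/3,3N]$. So every member has at most $n/10$ points in clusters of other sizes. Discard those clusters. This gives S1.

Fix a member $\mathcal C$. For a point $x$, consider the fraction of $\mathcal C'\in\mathcal F$ for which the cell of $x$ has size at least 2. Its average over $x$ is at most $\varepsilon+1/|\mathcal F|\le2\varepsilon$, so it exceeds $\eta$ for at most $n/10$ points. Delete these points from the clusters of $\mathcal C$, and do the same for every member. This gives S3.

Finally, delete $W$ and restore S2. The remaining mass is at least $(1-0.3-0.25)n$. ∎

In what follows, $A$ is a random set of $k$ points and $y$ is a uniform point of $A$. The point $y'$ has the same distribution as $y$ but is independent of $A$. The next lemma arranges that short descriptions of $A$ cannot tell $y$ from $y'$.

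**Lemma 9** *Suppose $A\subseteq U$ always, and let $\lambda>0$. There is an event determined by $A$, of probability at least $(k/|U|)^{1/\lambda}$, such that the following holds when the distribution of $A$ is conditioned on it. If a map $A\mapsto V(A)\subseteq D$ takes at most $2^b$ values, then*

$$|P(y\in V(A))-P(y'\in V(A))|\le\sqrt{\lambda b}.$$

**Proof** Choose the event $\mathcal E$ that minimizes $H(y\mid\mathcal E)+\lambda\log(1/P(\mathcal E))$. The minimum is at most $\log|U|$, and $H(y\mid\mathcal E)\ge\log k$. This gives the bound on $P(\mathcal E)$.

Compare $\mathcal E$ with each of its subevents on which $V(A)$ takes a given value, and average. Under the conditioned distribution this yields $I(y;V(A))\le\lambda H(V(A))\le\lambda b$. Pinsker's inequality finishes the proof. ∎

Given the distribution of $A$, call a block *light* if $E|A\cap B|\le10$. Thus

$$P(y'\in B)\le10/k\quad\text{for every light }B. \tag{6}$$

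Let $h(x,A)\in[0,1]$ be the weight of the light blocks that contain $x$ and meet $A$ in exactly one point.

**Lemma 10** *If $A$ is always contained in a block and $k\ge\beta N$, then $E\,h(y',A)\ge\beta/300$.*

**Proof** Let $\xi(B)=P(|A\cap B|=1)$. By S2 and S3, $\sum\nu(B)\xi(B)\ge k(1/4-\eta)\ge k/5$. Since $\sum\nu(B)E|A\cap B|\le k$, the blocks that are not light have weight at most $k/10$. Using $P(y'\in B)\ge\xi(B)/k$, the Cauchy–Schwarz inequality and S1, we get

$$E\,h(y',A)\ge\frac1k\sum_{B\text{ light}}\nu(B)\xi(B)^2\ge\frac{(k/10)^2}{3Nk}\ge\frac{\beta}{300}.\qquad∎$$

The main step finds a set, larger than a block by a polylogarithmic factor, that captures a constant fraction of many blocks.

**Lemma 11** *In a system of mass at least $0.45n$ there is a set $U$ with $|U|\le NT^{27}$ such that the blocks with at least $\beta_2N$ points in $U$ have weight at least $2^{-O(N/T)}$.*

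**Proof** *Step 1: removing dense pieces.* To *cut along* a set $Q$ means to remove $B\cap Q$ from each current block with $|B\cap Q|\ge T^2$. The removed sets are called *pieces*. As long as cutting along some set of $T^{27}$ points removes mass at least 1, make such a cut. This happens at most $n$ times.

Now let $\kappa(z,x)$ be the weight of the current blocks containing both $z$ and $x$. Let $\Gamma(z)\ni z$ consist of $T^{27}$ points with the largest values of $\kappa(z,\cdot)$. By the stopping rule,

$$\sum_{x\in\Gamma(z)}\kappa(z,x)=\sum_{B\ni z}\nu(B)|B\cap\Gamma(z)|\le T^2+1.$$

Cut along each $\Gamma(z)$ in turn, and restore S2. In the resulting *reduced system*,

$$|B\cap\Gamma(z)|<T^2\ \text{ for all }B,z,\qquad\kappa(z,x)\le2T^{-25}\ \text{ for }x\notin\Gamma(z). \tag{7}$$

At most $2n$ sets were used for cutting.

Either the pieces or the reduced blocks have mass at least $n/10$. Accordingly, let $B^*$ be the union of the pieces of $B$, or the reduced block. By S1, the blocks with $|B^*|\ge\beta_1N$ have weight at least $N/60$.

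In the first case, each $B^*$ lies in a union of at most $3N/T^2$ cutting sets. There are $2^{O(N/T)}$ such unions, so one of them serves as $U$.

In the second case we work in the reduced system. Put $k=\lceil\beta_1N\rceil$ and $\gamma=\beta_1/300$. Fix a $k$-subset of each block with at least $k$ points, and let $A$ be one of these subsets, chosen with probability proportional to weight. Condition as in Lemma 9, with ambient set $D$ and $\lambda=T^2/N$. The conditioning event has probability at least $2^{-N/T}$. Light blocks are defined by the conditioned distribution.

Write $\Gamma(A)=\bigcup_{z\in A}\Gamma(z)$. We claim that

$$P(y'\in\Gamma(A))>\gamma/2. \tag{8}$$

Given (8), some fixed set $U=\Gamma(A_0)$ satisfies $E|A\cap U|\ge\gamma k/2$. Then $|A\cap U|\ge\gamma k/4\ge\beta_2N$ with probability at least $\gamma/4$, which proves the lemma. It remains to prove (8).

*Step 2: two statistics with short descriptions.* Let $A_1\subseteq A$ be any subset determined by $A$. Call $z$ *isolated in $B$* if $A\cap B\cap\Gamma(z)=\{z\}$. Say that $z\in A_1$ *counts for $(x,B)$* if it is isolated in $B$ and $x\notin\Gamma(z)$. Let $Z(x,B)$ be the number of such $z$. With $\delta=T^{-6}$, define

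$$\phi(Z)=\frac{1-(1-\delta)^Z}{\delta},\qquad m_j(x)=\sum_{B\ni x,\ B\text{ light}}\nu(B)\,\phi(Z(x,B))^j\quad(j=1,2).$$

The function $\phi$ is increasing, with $\phi(1)=1$, $\phi(Z)\le Z$ and $\phi(Z)\le1+\phi(Z-1)$. We show that for each fixed $t>0$,

$$P(m_j(y)\ge t)\le P(m_j(y')\ge t/2)+o(1), \tag{9}$$

and that the same holds with $y$ and $y'$ exchanged.

Fix $A$ and $j$. Take $j$ independent samples of $A_1$, each keeping every point independently with probability $\delta$. Let $X(x)$ be the weight of the light blocks $B\ni x$ such that each sample contains a point counting for $(x,B)$. Then $EX(x)=\delta^jm_j(x)$.

We use the Efron–Stein inequality [3]. For a function $X$ of independent variables, it states that $\operatorname{Var}X\le\sum_iE(X-X_i)^2$ whenever $X_i$ does not depend on the $i$-th variable. By (7), deleting one point from one sample lowers $X(x)$ by at most $2T^{-25}$. A given block is lost under at most $j$ such deletions, so the decreases sum to at most 2. Hence $\operatorname{Var}X(x)\le4T^{-25}$, and $X(x)/\delta^j$ estimates $m_j(x)$ with mean square error at most $4/T$.

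By Markov's inequality we can fix samples for each $A$ with two properties. They have at most $8\delta k$ points in total, and the squared error has mean at most $16/T$ both over $y\in A$ and over $y'$.

The function $X(\cdot)$ is determined by the sampled points $z$ and the sets $A\cap\Gamma(z)$. By (7), these can be described with $b=O(\delta kT^3)=O(N/T^3)$ bits. Apply Lemma 9 to $V(A)=\{x:X(x)/\delta^j\ge3t/4\}$. Since $\lambda b=O(1/T)$, Chebyshev's inequality gives (9) in both directions.

*Step 3: comparing the statistics.* Suppose that (8) fails, and put $t=1000/\gamma$. Write $\bar Z$ and $\bar m_1$ for the statistics defined with $A_1=A$. By (6) and S2, $E\,\bar m_1(y')\le10$. From now on let

$$A_1=\{z\in A:\bar m_1(z)<t\}.$$

By (9), $P(y\notin A_1)\le20/t+o(1)\le\gamma/40$.

We first bound $m_2$ from above. Let $J_B$ be the number of points of $A_1$ that are isolated in $B$. Each such point $z$ has $\bar Z(z,B)\ge J_B-1$. Summing over these points,

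$$\phi(J_B)^2\le J_B\bigl(1+\phi(J_B-1)\bigr)\le\sum_z\bigl(1+\phi(\bar Z(z,B))\bigr).$$

Since $Z(y',B)\le J_B$, inequality (6) gives

$$E\,m_2(y')\le\frac{10}k\,E\sum_{z\in A_1}(1+\bar m_1(z))\le20t.$$

By (9) and Markov's inequality,

$$P(m_2(y)\ge640t/\gamma)\le\gamma/16+o(1). \tag{10}$$

We next bound $m_1$ from below. Lemma 10 gives $E\,h(y',A)\ge\gamma$. The event $y'\in\Gamma(A)$ contributes at most $\gamma/2$ to this expectation. By (6), the blocks that meet $A\setminus A_1$ contribute at most $10P(y\notin A_1)\le\gamma/4$. Every remaining block counted by $h$ has $Z(y',B)=1$. Thus $E\min(1,m_1(y'))\ge\gamma/4$, and so $P(m_1(y')\ge\gamma/8)\ge\gamma/8$. By (9) with the points exchanged,

$$P(m_1(y)\ge\gamma/16)\ge\gamma/8-o(1). \tag{11}$$

By (10) and (11), some $A$ and some $y\in A$ satisfy both $m_1(y)\ge\gamma/16$ and $m_2(y)<640t/\gamma$. A block that contributes to these sums contains $y$ and a second point of $A$. So S3 and the Cauchy–Schwarz inequality give $m_1(y)^2\le\eta\,m_2(y)$. This forces $\eta>10^{-9}\gamma^4$, which is false for small $\varepsilon_0$. Hence (8) holds. ∎

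**Lemma 12** *In a system of mass at least $0.45n$, some block has a subset $U'$ with $|U'|\le N$ such that the blocks with at least $\beta_3N$ points in $U'$ have weight at least $2^{-O(\varepsilon L^2N)}$.*

**Proof** Take $U$ from Lemma 11 and work in the original system. Put $k=\lceil\beta_2N\rceil$, $\gamma=\beta_2/300$ and $\delta=64\eta/\gamma$, which is at most $1/4$ for small $\varepsilon_0$. Fix a $k$-subset of $B\cap U$ for each block that has one, and choose $A$ among these subsets with probability proportional to weight.

The number of subsets of $U$ with at most $4\delta k$ points is at most $2^b$, where

$$b=4\delta k\log\frac{e|U|}{4\delta k}=O(\varepsilon LN).$$

Here we used $\varepsilon\ge1/\log n$. Condition as in Lemma 9 with $\lambda=\gamma^2/(100b)$. Since $\log(|U|/k)=O(L)$, the conditioning event has probability at least $2^{-O(\varepsilon L^2N)}$.

It suffices to show that $P(y'\in A)>\gamma/2$. Indeed, some value $U'$ of $A$ then satisfies $P(|A\cap U'|\ge\gamma k/4)\ge\gamma/4$. We have $\gamma k/4\ge\beta_3N$, and the factor $2^{-O(N/T)}$ from Lemma 11 is absorbed because $1/T\le\varepsilon$.

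Suppose instead that $P(y'\in A)\le\gamma/2$. Let $G(A)$ be the set of $x\notin A$ with $h(x,A)\ge\gamma/4$. Lemma 10 gives $P(y'\in G(A))\ge\gamma/4$. For $S\subseteq A$, let $V_S$ be the set of points $x$ for which the blocks through $x$ that meet $S\setminus\{x\}$ have weight at most $\eta$. By S3, $A\subseteq V_S$.

Sample $S$ from $A$ at rate $\delta$, and fix $x\in G(A)$. For $z\in A$, let $h_z$ be the weight of the blocks $B\ni x$ with $A\cap B=\{z\}$. By S3, $h_z\le\eta$. So $\sum_{z\in S}h_z$ has mean $\mu\ge16\eta$ and variance at most $\eta\mu$. If $x\in V_S$, this sum is at most $\eta$. Chebyshev's inequality therefore gives $P(x\in V_S)\le1/4$.

By Markov's inequality, each $A$ has a subset $S(A)$ of size at most $4\delta k$ such that $V_{S(A)}$ misses at least half of $G(A)$, measured by the distribution of $y'$. Then

$$P(y\in V_{S(A)})=1,\qquad P(y'\in V_{S(A)})\le1-\gamma/8.$$

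Lemma 9 bounds the difference by $\gamma/10$, a contradiction. ∎

Apply Lemma 12 to the system of Lemma 8. The set $U'$ avoids $W$. The blocks of one member of $\mathcal F$ have total weight at most $n/|\mathcal F|$, and $\log n=O(\varepsilon L^2N)$. Property 3 follows with $c=\beta_3$. ∎

### Proof of Property 4

Let $c,C$ be the constants of Property 3, and put $N=\sqrt n$ and $r=\lceil7\varepsilon N/(c^2\log n)\rceil$. For large $n$ we have $rN\le n/10$. Suppose that an $\varepsilon$-diverse family has at least $n\,2^{rC\varepsilon L^2N}$ members.

Apply Property 3 a total of $r$ times. Each time, pass to the subfamily that it provides, and add the new set to $W$. We obtain disjoint sets $U_1,\dots,U_r$ of size at most $N$ and a subfamily with at least $n$ members. For every $i$, each of these members has a cluster that meets $U_i$ in a set $A_i$ of at least $cN$ points.

For two independent uniform members, the Cauchy–Schwarz inequality gives $E|A_i\cap A'_i|\ge c^2N$. The two coincide with probability at most $1/n$, so for two distinct members the expectation is at least $c^2N/2$. The sets $A_i\cap A_i'$ are disjoint, and each lies within a cell. By the convexity of $x\log x$,

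$$E\,R\;\ge\;\frac rn\cdot\frac{c^2N}2\log\frac{c^2N}2\;\ge\;\frac{rc^2N\log n}{6n}\;>\;\varepsilon.$$

This contradicts (1). Hence $\log M(n,\varepsilon)\le\log n+rC\varepsilon L^2N=O(\varepsilon^2L^2n/\log n)$. ∎

### Proof of Property 5

Represent a clustering by the indicator vector of the ordered pairs of distinct points that share a cluster. These vectors have $n(n-1)$ coordinates, $n(K-1)$ ones, and pairwise inner products at most $n/2$. Applying the Cauchy–Schwarz inequality to the sum of $M$ of them gives

$$M\,\frac{K-1}{K+1}\le K-1+\frac M2.$$

For $K\ge7$ the fraction is at least $3/4$, so $M\le4K$. ∎

### Proof of Property 6

Choose a prime $q=O(1/\varepsilon)$ with $q-1\ge3/\varepsilon$. Let $p>q$ be a large prime, put $K=pq$, and fix an injection $s:\mathbb F_q\to\mathbb F_p\setminus\{0\}$. For a function $a:\mathbb F_p^2\to\mathbb F_q\setminus\{0\}$, use (3) with $f_u(v)=v_2+a(u)v_1$.

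Take $(u_1,v_1)$ as the row and $(u_2,v_2)$ as the column. All slopes are nonzero, so a label together with a row or a column determines first $u$ and then $v$. The labeling is therefore a Latin square.

If $a(u)\ne a'(u)$ and $v_1\ne0$, then the two labels of $(u,v)$ have different slopes. They determine $u$ and then $v$, so this point forms a cell by itself. Consequently, if $a$ and $a'$ agree on at most a fraction $2/(q-1)$ of the plane, there are at least $(1-\varepsilon)n$ nonempty cells. By Chernoff's bound, two uniform functions violate this condition with probability at most $e^{-p^2/(3q)}=e^{-n/(3q^3)}$. A union bound gives the required family.

For the upper bound, assign to each member a union of $\lfloor K/2\rfloor$ of its clusters. Two members with the same union have at most $(K^2+1)/2<2n/3$ nonempty cells. So the unions are distinct subsets of $D$, and there are at most $2^n$ members. ∎

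## References

[1] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3:289–304, 1992.

[2] R. C. Bose. On the application of the properties of Galois fields to the problem of construction of hyper-Graeco-Latin squares. *Sankhyā*, 3:323–338, 1938.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S. Boyadzhiyska, S. Das and T. Szabó. Enumerating extensions of mutually orthogonal Latin squares. arXiv:1910.02753, 2019.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[6] J. H. Dinitz and D. R. Stinson. On the maximum number of different ordered pairs of symbols in sets of Latin squares. *Journal of Combinatorial Designs*, 13:1–15, 2005.

[7] D. Gavinsky and P. Pudlák. On the joint entropy of $d$-wise-independent variables. *Commentationes Mathematicae Universitatis Carolinae*, 57:333–343, 2016.

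[8] S. M. Johnson. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8:203–207, 1962.

[9] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[10] G. Kozma and W. Samotij. Lower tails via relative entropy. *Annals of Probability*, 51:665–698, 2023.

[11] H. F. MacNeish. Euler squares. *Annals of Mathematics*, 23:221–227, 1922.

[12] M. Meilă. Comparing clusterings – an information based distance. *Journal of Multivariate Analysis*, 98:873–895, 2007.

[13] H. L. Montgomery and R. C. Vaughan. *Multiplicative Number Theory I: Classical Theory*. Cambridge University Press, 2007.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[15] R. C. Singleton. Maximum distance $q$-nary codes. *IEEE Transactions on Information Theory*, 10:116–118, 1964.

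[16] R. M. Wilson. Concerning the number of mutually orthogonal Latin squares. *Discrete Mathematics*, 9:181–198, 1974.
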